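# Sample Complexity of Recommendation with and without the Separable Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system completes a rating matrix in order to find a nearly best item for each user. A matrix of rank $r$ with $m\le n$ users and $n$ items has about $rn$ parameters, which suggests that $rn/\varepsilon^2$ noisy ratings suffice for average loss $\varepsilon$. In this paper, we show that this count is correct for separable matrices, whose columns are convex combinations of $r$ of them, and wrong for general low-rank matrices. We consider bounded matrices with $2\le r\le m\le n$, Gaussian noise, and adaptively chosen ratings with the same budget for every user. Up to logarithmic factors, the minimax number of ratings at rank $r$ and small $\varepsilon$ is
$$\min\{mn,\; rn+r^{5/3}m^{2/3}n^{1/3}\}/\varepsilon^2,$$
whereas under separability it is $rn/\varepsilon^2$. Both rates are attained in polynomial time, without incoherence or conditioning assumptions. For square matrices, low rank thus stops helping at $r=n^{3/5}$. The lower bound also shows that the $\sqrt{r(m+n)\tau}$ regret suggested by parameter counting is unattainable in low-rank bandits with $\tau$ steps.

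## Introduction

In collaborative filtering, most predicted entries are never used. What matters is whether the item offered to a user is close to the best one in that user's row. The usual assumption that makes prediction possible is low rank (Candès and Recht 2009). For a bounded $m\times n$ matrix of rank $r$, $\widetilde O(r(m+n)/\varepsilon^2)$ noisy entries give root mean square error $\varepsilon$ (Koltchinskii, Lounici, and Tsybakov 2011). However, the row maxima may form only a $1/n$ fraction of the entries, so this guarantee says little about them.

Yu, Bian, and Tao (2016) proposed to replace low rank by the separability assumption of nonnegative matrix factorisation (Arora et al. 2012). They select basis columns by letting random rows vote for their largest observed entries, and they argue from experiments that separability carries more information than low rank. Since the two models have the same number of parameters up to a constant, it is not evident that such an advantage can be large.

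The recommendation task has been studied in the bandit literature. When the users form $r$ clusters, Lee et al. (2023) find an $\varepsilon$-optimal policy from $\widetilde O(r(m+n)/\varepsilon^2)$ samples; see also (Pal et al. 2023). Their bound for rank $r$ is exponential in $r$. The closest work is that of Jedra et al. (2024), whose sample complexity is nearly optimal when the rank, the incoherence and the condition number are constants. Regret is studied for low-rank matrices by Jain and Pal (2023), and under separability by Kveton et al. (2017) and Baby and Pal (2024). To our knowledge, the known lower bounds for rank $r$ do not exceed the parameter count.

We determine the sample complexity of both models for all $r\le m\le n$, up to logarithmic factors, when the noise is Gaussian and every user has the same budget. For square matrices, a user must give about $r/\varepsilon^2$ ratings under separability and about $\min\{n,r^{5/3}\}/\varepsilon^2$ under low rank. The main contribution is the exponent $5/3$, for which we prove both an adaptive lower bound and a matching upper bound.

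The next section states the model and the result. The two sections after it prove the lower and the upper bounds.

**Notations:** $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or the operator norm. $A\preceq B$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants whose values may change. We put $L=64\log n$, and $\widetilde O$ hides powers of $\log(n/\varepsilon)$.

## Recommendation Model

Let $X\in[0,1]^{m\times n}$ be unknown, with users as rows and items as columns. Throughout, $2\le r\le m\le n$, and $r$ is known.

**Definition 1** (Separability). *$X$ is $r$-separable if all its columns lie in the convex hull of at most $r$ of them, called the basis columns.*

Such a matrix has rank at most $r$, and each of its rows attains its maximum in a basis column.

**Condition 1** (Noisy Ratings). *The learner adaptively requests pairs $(i,j)$, possibly with repetitions. Each request returns $X_{ij}$ plus independent $N(0,1)$ noise. Each user gives at most $T$ ratings.*

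Finally the learner outputs an item $b(i)$ for each user, and incurs
$$\mathrm{loss}=\frac1m\sum_{i=1}^m\Big(\max_jX_{ij}-X_{i,b(i)}\Big).$$
Define
$$\Gamma=\min\{mn,\; rn+r^{5/3}m^{2/3}n^{1/3}\}.$$

**Theorem 1** (Sample Complexity). *Assume Condition 1.*

*(a) For every $T$ and every learner, there is a matrix $X$ of rank at most $r$ with*
$$\mathbb E\,\mathrm{loss}\ge c\min\Big\{1,\sqrt{\frac{\Gamma}{L^{C}mT}}\Big\},$$
*and there is an $r$-separable $X$ with $\mathbb E\,\mathrm{loss}\ge c\min\{1,\sqrt{rn/(mT)}\}$.*

*(b) Let $0<\varepsilon\le1/2$. There is a learner with $mT=\widetilde O(\Gamma/\varepsilon^2)$ and expected loss at most $\varepsilon$ on every $X$ of rank at most $r$. For $r$-separable $X$, $mT=\widetilde O(rn/\varepsilon^2)$ suffices. Both learners use $\mathrm{poly}(n,1/\varepsilon)$ arithmetic operations.*

**Remarks.** The lower bound lets the learner visit the users in any order. The algorithms work in the more restrictive protocol of Jain and Pal (2023), which has $T$ rounds with one rating per user in each round.

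A heuristic explains the exponent when $m=n$. Put $N=\varepsilon^2T$. In the hard instance, each user shares a hidden vector with one item. The user's ratings reveal a fraction $N/r^2$ of the variance of each coordinate of this vector. A typical item is rated by users who are themselves poorly known, so for the item the fraction is $(N/r^2)^2$. Summed over $r$ coordinates, the evidence for a match is $r(N/r^2)^3$, which reaches one at $N=r^{5/3}$.

## Lower Bound

### A Separable Instance

We begin with the separable part of Theorem 1(a), which follows the usual bandit argument (Auer et al. 2002). Split the users into $r-1$ groups of size at most $4m/r$. Give each group an independent uniform item of value $1/2+\Delta$, and set all other entries to $1/2$. The matrix has at most $r$ distinct columns, so it is $r$-separable.

Fix a user, condition on the other groups, and compare with the matrix in which this user's group has no special item. By Pinsker's and Jensen's inequalities, the user receives the special item with probability at most
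$$\frac1n+\frac\Delta2\sqrt{\frac{4mT}{rn}}.$$
For $\Delta=\min\{1/2,\frac14\sqrt{rn/(mT)}\}$ this is at most $3/4$. The expected loss is therefore at least $\Delta/4$.

### A Masked Matching

Let $d=\lfloor(r-1)/2\rfloor$ and
$$N=L^{-C_1}\min\{n,\;d^{5/3}(n/m)^{1/3}\},$$
where the constant $C_1$ is chosen at the end. We may assume that $n$ is large and that
$$d\ge L^3,\qquad d\le N\le\min\{d^2,n\}.\tag{1}$$
Indeed, if $n$ is bounded, or $d<L^3$, or $N<d$, or $N>d^2$ (which forces $n/m>d$), then $\Gamma\le L^Crn$ and the separable instance suffices.

Put $s=\lfloor d/L^2\rfloor$. Call an $n\times d$ matrix *regular* if every submatrix formed by at most $s$ rows has its singular values in $[\sqrt d/2,2\sqrt d]$. An $s\times d$ standard Gaussian matrix has its singular values within $\sqrt s+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). By a union bound, an $n\times d$ standard Gaussian matrix is regular with probability at least $1-2e^{-d/64}$. Fix a regular matrix $G$ with rows $g_k$.

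Call $\min\{m,\lfloor n/2\rfloor\}\ge m/3$ of the users *active*. The other rows equal $1/2$; their ratings are pure noise, and we ignore them. Draw independent vectors $y_k,\theta_l\sim N(0,I_d)$, and a uniform injection $\pi$ from the active users to the items. Set $x_l=y_{\pi(l)}$, $\Delta=\min\{1/4,\sqrt{N/T}\}$, and
$$X_{lk}=\frac12+\Delta\Big(V_{lk}+\frac{\langle\theta_l,g_k\rangle}{L\sqrt d}\Big),\qquad V_{lk}=\frac{\langle x_l,y_k\rangle}{d}.\tag{2}$$
The rank is at most $2d+1\le r$. We call the term containing $\theta_l$ the *mask*, and write $Y$ for the matrix with rows $y_k$.

With probability $1-o(1)$, every $V_{lk}$ is within $1/8$ of $1\{k=\pi(l)\}$, and every mask term has absolute value at most $1/8$. On this event $X\in[0,1]^{m\times n}$, and any item other than $\pi(l)$ costs user $l$ at least $\Delta/2$.

**Integrating out the mask.** We fix the learner's internal randomness. Let $D_{lk}$ be $\Delta^2$ times the number of ratings of $(l,k)$, and let $\Lambda_k=\sum_lD_{lk}$. Condition 1 gives
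$$\sum_kD_{lk}\le N,\qquad \sum_k\Lambda_k\le mN.\tag{3}$$

Let $E_l$ be the $0/1$ matrix whose successive rows indicate the items rated by user $l$. Given $V$, the density of the transcript is a product over users of Gaussian densities with means $\frac12\mathbf 1+\Delta E_lV_l$ and covariances
$$K_l=I+\frac{\Delta^2}{L^2d}E_lGG^TE_l^T.$$
Here $V_l$ is row $l$ of $V$, written as a column. Subtract $1/2$ from each user's ratings and multiply by the inverse of the lower triangular Cholesky factor of $K_l$. The $t$-th observation, made on user $l$, becomes
$$\langle a_t,V_l\rangle+\zeta_t.$$
The vector $a_t\in\mathbb R^n$ is determined by the past. Given the past and all the vectors $x_l,y_k$, the variable $\zeta_t$ is standard normal. Summing over the ratings of user $l$, put
$$\eta_l=\sum_ta_t\zeta_t,\qquad \Pi_l=\sum_ta_ta_t^T=\Delta^2E_l^TK_l^{-1}E_l\preceq\operatorname{diag}\big((D_{lk})_k\big).\tag{4}$$
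As a function of $V_l$, the log-likelihood has gradient $\eta_l$ and Hessian $-\Pi_l$.

The mask prevents a user from concentrating the budget on a few directions.

**Proposition 1** (Effect of the Mask). *If $Y$ is regular, then $Y^T\Pi_lY\preceq216L^2N\,I$ for every user $l$ and every transcript.*

*Proof.* Let $v=Yz$ with $\|z\|=1$. The identity $w^T(I+AA^T)^{-1}w=\min_\theta\{\|w-A\theta\|^2+\|\theta\|^2\}$ gives
$$v^T\Pi_lv=\min_\theta\Big\{\sum_kD_{lk}(v-G\theta)_k^2+L^2d\|\theta\|^2\Big\}.$$
Let $J$ consist of the $s$ items with the largest $D_{lk}$. By the regularity of $Y$ and $G$, some $\theta$ with $\|\theta\|\le4$ makes $v-G\theta$ vanish on $J$. On any $s$ coordinates, this residual has norm at most $10\sqrt d$. The weights outside $J$ are at most $N/s$ and sum to at most $N$. Hence the sum is at most $(N/s)100d\le200L^2N$. The penalty is at most $16L^2d\le16L^2N$. ∎

### Testing a Single Match

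Fix an active user $o$ and write $x=x_o$. Condition on the matches of the set $\mathcal K$ of the other active users. Relabel so that user $k\in\mathcal K$ is matched to item $k$, and thus $x_k=y_k$. Now $\pi(o)$ is uniform on the set $\mathcal J$ of the remaining items, and $|\mathcal J|\ge n/2$.

For $j\in\mathcal J$, define the following functions of the transcript:
$$Q_j=\sum_{k\in\mathcal K}D_{kj}D_{ok},\qquad \Psi_j=\frac1d\sum_{k\in\mathcal K}D_{kj}(N+\Lambda_k),\qquad \Phi_j=D_{oj}+\frac{Q_j+\kappa\Psi_j}{d^2},$$
where $\kappa=N/d^2\le1$. By (3), every transcript satisfies
$$\sum_{j\in\mathcal J}\Phi_j\le N+\frac{N^2}{d^2}+\frac{2mN^3}{d^5}\le4nL^{-C_1}.$$
Put $\varphi=128L^{-C_1}$. Then at most $n/32$ items have $\Phi_j>\varphi$.

For $\rho\in[0,1]$, let $P_{j,\rho}$ be the law of the experiment in which $x=\rho y_j+\sqrt{1-\rho^2}\,x'$ for an independent standard Gaussian $x'$. Thus $P_{j,1}$ is the instance with $\pi(o)=j$, while $P_{j,0}=P_0$ does not depend on $j$. The *$j$-stopped transcript* ends just before the first request that would make $\Phi_j>\varphi$.

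**Proposition 2** (A Match Is Undetectable). *Assume (1). The laws of the $j$-stopped transcript under $P_{j,1}$ and $P_0$ are within total variation distance $L^{C_0}\sqrt\varphi+C_0/n$, where $C_0$ does not depend on $C_1$.*

The proof uses martingale estimates, which we state in the style of the stochastic domination of Erdős, Knowles, and Yau (2013). For nonnegative random variables, $U\lesssim U'$ means that for every $a>0$ there is $C$, depending only on $a$, with
$$\Pr(U>L^CU'+n^{-a})\le Cn^{-a}.$$
All variables below are *polynomially bounded*, meaning $U\lesssim n^C$. Such estimates can therefore be chained, multiplied, and summed over polynomially many indices. For a continuous vector martingale $M$, we write $\langle M\rangle$ for its matrix of quadratic covariations and $[M]$ for the final value of its trace.

**Proposition 3** (Martingale Bounds). *Let $M$ be a continuous local martingale with at most $n$ coordinates, with $M(0)=0$ and $[M]$ polynomially bounded.*

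*(a) $\sup_t\|M(t)\|^2\lesssim[M]$.*

*(b) Let $A(t)$ be a continuous adapted matrix process that starts at $0$ and increases in the semidefinite order. Suppose that $A(t)\preceq\operatorname{diag}(w_k)$ for all $t$, with polynomially bounded random $w_k$. Then $\int M^TdA\,M\lesssim\sum_kw_k[M_k]$.*

*Proof.* For a scalar martingale, the exponential inequality gives $\Pr(\sup M^2\ge L^2h,\ [M]\le h)\le2e^{-L^2/2}$. Take a union bound over dyadic $h$ in a polynomial range, and sum over coordinates. This proves (a).

For (b), put $R=\sum_kw_k[M_k]$. By (a), $\sup_tM^TAM\lesssim R$. Itô's formula gives
$$\int M^TdA\,M=M^TAM-2\int M^TA\,dM-\int\operatorname{tr}(A\,d\langle M\rangle).$$
The last integral lies in $[0,R]$. The stochastic integral has quadratic variation at most $\sup_t(M^TAM)\cdot R\lesssim R^2$, so (a) completes the proof. ∎

*Proof of Proposition 2.* All quantities refer to the $j$-stopped transcript.

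**Differentiating in $\rho$.** Let $\mathcal L$ be the likelihood of the transcript, as a function of the separate arguments $x,y_1,\dots,y_n$. For a fixed transcript it is bounded, and its derivatives grow polynomially. The density of the transcript is $p_\rho=\mathbb E_\rho\mathcal L$, where the expectation is over the vectors. The Gaussian interpolation formula (Price 1958) gives
$$\partial_\rho p_\rho=\mathbb E_\rho[\nabla_x\cdot\nabla_{y_j}\mathcal L].$$

Define $e\in\mathbb R^n$ by $e_k=\eta_{kj}$ for $k\in\mathcal K$, and $e_k=0$ otherwise. Put
$$u_l=\frac{Y^T\eta_l}d,\qquad u=u_o,\qquad v_k=\frac1d\sum_l\eta_{lk}x_l,\qquad s_k=u_k+v_k,\qquad q=\Pi_oV_o.$$
Then $\nabla_x\log\mathcal L=u$, and $\nabla_{y_k}\log\mathcal L=s_k$ for $k\in\mathcal K$. Also $\nabla_{y_j}\log\mathcal L=(\eta_{oj}x+\sum_ke_ky_k)/d$. Therefore
$$\frac{\nabla_x\cdot\nabla_{y_j}\mathcal L}{\mathcal L}=\eta_{oj}+\frac{\eta_{oj}\langle x,u\rangle-q_j}{d}+\frac1d\sum_{k\in\mathcal K}e_k\langle y_k,u\rangle.$$

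We now use the fact that the users who rate item $j$ are themselves unknown. Each $y_k$ with $k\in\mathcal K$ is independent of the other arguments of $\mathcal L$. Gaussian integration by parts gives
$$\mathbb E_\rho[e_k\langle y_k,u\rangle\mathcal L]=\mathbb E_\rho[\nabla_{y_k}\cdot(e_ku\mathcal L)].$$
Since $\nabla_{y_k}\cdot u=\eta_{ok}-q_k/d$, we obtain $\partial_\rho p_\rho=\mathbb E_\rho[S\mathcal L]$, where
$$S=\eta_{oj}+\frac{\eta_{oj}\langle x,u\rangle-q_j}{d}+\frac{\langle e,\eta_o\rangle-\langle e,q\rangle/d}{d}+\frac{\langle u,W\rangle}{d},\tag{5}$$
$$W=\sum_{k\in\mathcal K}(e_ks_k+\nabla_{y_k}e_k).$$

The total variation distance is thus at most $\int_0^1\mathbb E_{P_{j,\rho}}|S|\,d\rho$. The variable $S$ is a polynomial of bounded degree in $x$, $Y$ and the $\eta_l$, with coefficients at most $n^C$. Hence $\mathbb ES^2\le n^C$, and it suffices to prove that $S^2\lesssim\Phi_j$ under $P_{j,\rho}$, uniformly in $j$ and $\rho$.

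**Basic estimates.** By inserting independent Brownian bridges, realise the $\zeta_t$ as the unit increments of a Brownian motion. Take a filtration in which $x$ and $Y$ are known at time zero. Then $\eta_l$ is a continuous martingale with $\langle\eta_l\rangle=\Pi_l$. The processes of distinct users move during disjoint time intervals.

Let $A_l=\langle u_l\rangle=Y^T\Pi_lY/d^2$. Proposition 1, the bound (4) and $\|x_l\|^2\lesssim d$ give
$$\|A_l\|\lesssim\kappa,\qquad[u_l]\lesssim\frac Nd,\qquad[s_k]\lesssim\frac{N+\Lambda_k}d,\qquad[e_k]\le D_{kj}.\tag{6}$$
By Proposition 3(a),
$$\sup_te_k^2\lesssim D_{kj},\qquad\sup_t\eta_{ok}^2\lesssim D_{ok},\qquad\sup_t\langle u,x_l\rangle^2\lesssim\kappa d.\tag{7}$$
Moreover, $V_o^T\Pi_oV_o=x^TA_ox\lesssim\kappa d$. The Cauchy–Schwarz inequality for $\Pi_o$ then yields
$$\sup_tq_k^2\lesssim\kappa dD_{ok},\qquad\langle e,q\rangle^2\lesssim\kappa dQ_j.\tag{8}$$

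By (7) and (8), the first two terms of (5) have squares $\lesssim D_{oj}$. The processes $e$ and $\eta_o$ have no covariation, so $\langle e,\eta_o\rangle$ is a martingale. By Proposition 3(b) and (7), its quadratic variation is
$$\int e^Td\Pi_o\,e+\sum_k\int\eta_{ok}^2\,d\langle e_k\rangle\lesssim Q_j.\tag{9}$$
Together with (8), this shows that the third term of (5) has square $\lesssim Q_j/d^2$.

**The products $\langle u,s_k\rangle$.** The product rule gives
$$\langle u,s_k\rangle=\int\langle s_k,du\rangle+\int\langle u,du_k\rangle+\frac1d\sum_l\int\langle u,x_l\rangle\,d\eta_{lk}+\frac{q_k}d.$$
By Proposition 3(b), (6) and (7), the three martingale terms have quadratic variations $\lesssim\kappa[s_k]$, $\lesssim\kappa[u]$ and $\lesssim\kappa\Lambda_k/d$, respectively. Using (8) and $D_{ok}\le\Lambda_k$ for the last term, we obtain
$$\sup_t\langle u,s_k\rangle^2\lesssim\kappa(N+\Lambda_k)/d.\tag{10}$$

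**The last term of (5).** We have $\nabla_{y_k}e_k=-\sum_t(a_t)_j\nabla_{y_k}\langle a_t,V_k\rangle$, where the sum is over the ratings of user $k$. This is exactly minus the covariation of $e_k$ and $s_k$. Hence $W$ is the final value of a martingale $W_1+W_2+W_3$, with
$$W_1=\sum_k\int s_k\,de_k,\qquad W_2=\sum_k\int e_k\,du_k,\qquad W_3=\frac1d\sum_lx_l\int\langle e,d\eta_l\rangle.$$
Within each sum, the summands move at disjoint times. Since $\sum_l\Pi_l\preceq\operatorname{diag}(\Lambda_k)$, Proposition 3(b) gives
$$\sum_l\int e^Td\Pi_l\,e\lesssim\sum_{k\in\mathcal K}\Lambda_kD_{kj}\le d\,\Psi_j.\tag{11}$$
By (6), (7) and (11), each of $[W_1],[W_2],[W_3]$ is $\lesssim\Psi_j$.

Apply the product rule to $\langle u,W\rangle$. The four stochastic integrals $\int\langle W,du\rangle$ and $\int\langle u,dW_i\rangle$ have the following quadratic variations:
$$\begin{aligned}
\int W^TdA_o\,W&\lesssim\kappa[W]\lesssim\kappa\Psi_j&&\text{by Proposition 3(b)},\\
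\sum_k\int\langle u,s_k\rangle^2d\langle e_k\rangle&\lesssim\kappa\Psi_j&&\text{by (10)},\\
\sum_k\int e_k^2\,u^TdA_k\,u&\lesssim\sum_{k\in\mathcal K}D_{kj}\,\kappa\frac Nd\le\kappa\Psi_j&&\text{by (7) and Proposition 3(b)},\\
\frac1{d^2}\sum_l\int\langle u,x_l\rangle^2\,e^Td\Pi_l\,e&\lesssim\kappa\Psi_j&&\text{by (7) and (11)}.
\end{aligned}$$
The covariation term is $d^{-1}\int V_o^Td\Pi_o\,e$. By Cauchy–Schwarz and (9), its square is $\lesssim\kappa Q_j/d\le Q_j$. Therefore $\langle u,W\rangle^2\lesssim\kappa\Psi_j+Q_j$.

Altogether, $S^2\lesssim\Phi_j\le\varphi$. ∎

*Proof of Theorem 1(a).* Choose $C_1$ so that the distance in Proposition 2 is at most $1/8$ for large $n$. Let $B_j$ be the event that the run is never $j$-stopped and $b(o)\ne j$. This event is determined by the $j$-stopped transcript. On any full transcript, it fails for at most $n/32+1$ items $j$. Hence the average of $P_0(B_j)$ over $\mathcal J$ is at least $7/8$, and the average of $P_{j,1}(B_j)$ is at least $3/4$.

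Thus every active user misses its match with probability at least $3/4$. Conditioned on the event described after (2), this probability is still at least $1/2$. Some matrix in that event therefore has expected loss at least $\Delta/12$. Finally, $\Gamma\le rn+CL^{C_1}mN$, so the harder of this instance and the separable one gives the stated bound. ∎

**Corollary 1** (Regret). *Suppose that $\tau$ users arrive independently and uniformly, and that each is shown one item and rates it with $N(0,1)$ noise. Every algorithm has expected cumulative regret at least $L^{-C}\min\{\tau,\sqrt{\Gamma\tau}\}$ on some $X$ of rank at most $r$. The same holds for $T$ rounds with one rating per user, with $\tau=mT$.*

*Proof.* Output the algorithm's recommendation rule at a uniformly random time. Its expected loss is the regret divided by $\tau$, which proves the second claim. For random arrivals, set $T=\lceil2\tau/m+CL\rceil$. By Chernoff's bound, some user arrives more than $T$ times with probability at most $me^{-T/6}\le e^{-T/12}$. For large $C$, this is less than half of the lower bound $c/\sqrt T$ supplied by the separable instance. Abort in that case and apply Theorem 1(a), using $\Gamma\ge m$. ∎

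For $m=n$, $r\le n^{3/5}$ and $\tau\ge r^{5/3}n$, the regret is at least $r^{5/6}\sqrt{n\tau}/L^C$.

## Algorithms

We now prove Theorem 1(b). Put $\ell=\log(n/\varepsilon)$. "With high probability" means with failure probability at most $(\varepsilon/n)^{a}$, for a constant $a$ large enough for all union bounds. A run that exceeds its stated budget is aborted. We use standard Chernoff and Gaussian concentration bounds (Vershynin 2018).

### Reduction to a Search Problem

A *search* receives levels $h_i$ and parameters $\sigma,\alpha\in(0,1]$. It *serves* some users with items. With high probability, it must satisfy two requirements:

- A served user $i$ receives an item with $X_{ij}\ge h_i+4\sigma$.
- At most $2\alpha m$ users with $\max_jX_{ij}\ge h_i+12\sigma$ are not served. We call these users *missed*.

Start with $h_i=0$, arbitrary items $b(i)$, and $w=1$. While $w>\varepsilon$, run a search with $\sigma=w/16$ and $\alpha=(\varepsilon/w)^2$. For each served user, update $b(i)$ and add $w/4$ to $h_i$. Then replace $w$ by $3w/4$.

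At all times $X_{i,b(i)}\ge h_i$. A user who has never been missed also satisfies $\max_jX_{ij}\le h_i+w$. Hence a user first missed at width $w$ ends with a gap of at most $w$, and the loss is at most $\varepsilon+\sum_w2\varepsilon^2/w\le9\varepsilon$. Note that $\alpha\sigma^2=\varepsilon^2/256$ in every call. After rescaling $\varepsilon$, it suffices to implement a search in $\widetilde O(\Gamma/(m\alpha\sigma^2))$ rounds, with $rn$ in place of $\Gamma$ in the separable case.

Within a search, to *probe* $(i,j)$ is to average $O(\ell/\sigma^2)$ ratings and store the answer $\bar X_{ij}$. We regard all answers as drawn in advance, and condition on $|\bar X_{ij}-X_{ij}|\le\sigma$ for all pairs. A pair is *acceptable* if $\bar X_{ij}\ge h_i+5\sigma$, and is a *target* if $\bar X_{ij}\ge h_i+11\sigma$. Users are served only with acceptable pairs, and every user who could be missed has a target.

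### Search under Separability

We use a sampled version of the threshold greedy rule for set cover (Cormode, Karloff, and Wirth 2010). Probe each pair independently with probability $\beta=\min\{1,C\ell r/(\alpha m)\}$, and then scan the columns in order. Suppose that the sample from column $j$ contains at least $\beta\alpha m/(2r)$ acceptable pairs of unserved users. Then all unserved users probe item $j$, and those who find it acceptable are served.

The sample from a column is independent of the set of users who are unserved when that column is reached. With high probability, a column is therefore chosen if it can serve at least $\alpha m/r$ users, and is not chosen if it can serve at most $\alpha m/(4r)$. At most $4r/\alpha$ columns are chosen. Every row maximum lies in one of the $r$ basis columns, so at most $\alpha m$ users are missed. Each user makes $\widetilde O(rn/(\alpha m))$ probes, as required.

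### Completion from Selected Columns

Now let $X$ have rank at most $r$. A list of columns *covers* column $j$ if that column is a linear combination of them with a coefficient vector of norm at most one. The next argument combines barycentric spanners (Awerbuch and Kleinberg 2008) with the sampling idea of Clarkson (1995).

**Proposition 4** (Random Columns Cover). *Let $k=8\lceil4r\log_2(2r)\rceil$. For any distribution on the columns, $k$ independent draws fail to cover a further independent draw with probability at most $1/8$.*

*Proof.* Consider any $k+1$ columns. Choose among them a basis of maximum volume for their span. In this basis, all coordinates lie in $[-1,1]$. Starting from the basis, repeatedly add a column $z$ that is not covered by the chosen ones.

Let $A$ be the sum of the outer products of the chosen coordinate vectors. An uncovered column has $z^TA^{-1}z>1$, so adding it at least doubles $\det A$. After $t$ additions, the trace gives $\det A\le(1+t)^r$. Thus $2^t\le(1+t)^r$, and $t<3r\log_2(2r)$. Hence at most $k/8$ of the columns are not covered by the others. The claim follows by exchangeability. ∎

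Put $p=2k$ and $\gamma=\max\{1,(pm/n)^{1/3}\}$, so that $\gamma\le p^{1/3}$. We may assume that
$$m\ge C_2\,p\gamma^2\ell\tag{12}$$
for a large constant $C_2$. Otherwise $mn=\widetilde O(\Gamma)$, and we simply probe every pair. Under (12), $rn+r^{5/3}m^{2/3}n^{1/3}=O(\Gamma)$.

The users' entries in the selected columns are known only with noise. We therefore use an independent reading of them as an instrumental variable (Fuller 1987).

**Proposition 5** (Completion of Covered Columns). *Assume (12). Given $p$ columns and $\sigma,\alpha\in(0,1]$, a procedure with $\widetilde O(\Gamma/(m\alpha\sigma^2))$ rounds outputs a matrix $\widehat X$ and a set of flagged users. With high probability, at most $\alpha m$ users are flagged, and $|\widehat X_{ij}-X_{ij}|\le\sigma$ for every unflagged $i$ and every covered $j$.*

*Proof.* Set $\delta=c\alpha\sigma^2/\ell$, $\lambda=\delta/p$ and $\nu=\gamma\lambda$. Let $\Xi$ be the $m\times p$ matrix of the given columns, with rows $\xi_i$. Take three independent readings $Z=\Xi+E$, $Z'=\Xi+E'$ and $Z''=\Xi+E''$, each with entrywise noise $N(0,\nu)$. This takes $O(p/\nu)$ rounds; artificial noise can be added to make the variance exactly $\nu$. Denote the rows of $Z$ and $Z''$ by $z_i$ and $z_i''$, and put
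$$M=Z^TZ'/m+\lambda I.$$

For each item $j$, collect $K=\lceil\gamma^2p/\delta\rceil$ fresh ratings $R_t$ from independent uniform users $i_t$. For each user $i$, form
$$\frac1K\sum_{t=1}^K\langle z_i'',M^{-1}z_{i_t}\rangle R_t.\tag{13}$$
Let $\widehat X_{ij}$ be the median of $O(\ell)$ repetitions of (13), with the same readings. With high probability, the number of rounds is
$$\widetilde O\Big(\frac{p^2}{\gamma\delta}+\frac{\gamma^2pn}{m\delta}\Big)=\widetilde O\Big(\frac{\Gamma}{m\delta}\Big).$$

**Conditioning.** Let $B=(\Xi^T\Xi/m+\lambda I)^{1/2}$ and $\omega_i=\|B^{-1}\xi_i\|^2$. The average of the $\omega_i$ is at most $p$. We have $\|\Xi B^{-1}\|\le\sqrt m$ and, with high probability, $\|E\|\le3\sqrt{\nu m}$. Hence $\|ZB^{-1}\|\le4\sqrt{\gamma m}$.

For any $m\times p$ matrix $A$ independent of $E'$, $\|A^TE'\|\le C\|A\|\sqrt{\nu p\ell}$ with high probability. The same holds for $E$. By (12),
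$$\|B^{-1}Z^TE'\|/m\le\sqrt\lambda/4,\qquad\|B^{-1}\Xi^TE\|/m\le\sqrt\lambda/4.\tag{14}$$
Since $M-B^2=(E^T\Xi+Z^TE')/m$, it follows that $\|B^{-1}MB^{-1}-I\|\le1/2$ and $\|BM^{-1}B\|\le2$.

**Accuracy.** Suppose that column $j$ equals $\Xi f$ with $\|f\|\le1$. Given the readings, the mean of (13) is $\langle z_i'',\tilde f\rangle$, where
$$\tilde f=M^{-1}Z^T\Xi f/m=f-M^{-1}(\lambda I+Z^TE'/m)f.$$
By (14), $\|B(\tilde f-f)\|\le3\sqrt\lambda$, and so $\|\tilde f\|\le4$. Since $E''$ is independent of $\tilde f$, the mean is within $3\sqrt{\lambda\omega_i}+C\sqrt{\nu\ell}$ of $X_{ij}$ with high probability.

The conditional variance of (13) is at most
$$\frac{2\|ZM^{-T}z_i''\|^2}{Km}\le\frac{128\gamma\|B^{-1}z_i''\|^2}{K}\le\frac{C\gamma(\omega_i+\gamma p\ell)}K,$$
where the last inequality holds with high probability. By Chebyshev's inequality and the median step, with high probability,
$$|\widehat X_{ij}-X_{ij}|^2\le C\delta(\omega_i/p+\ell).\tag{15}$$

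**Flagging.** Let $H=(M+M^T)/2$, so that $B^2/2\preceq H\preceq3B^2/2$. Compute
$$\widehat\omega_i=z_i''^TH^{-1}z_i''-\nu\operatorname{tr}H^{-1}.$$
Its conditional mean is $\omega_i'=\xi_i^TH^{-1}\xi_i\in[2\omega_i/3,2\omega_i]$. Since $\nu\|H^{-1}\|\le2\gamma\le2\sqrt p$, the tail bounds for Gaussian linear and quadratic forms give, with high probability,
$$|\widehat\omega_i-\omega_i'|\le C\big(\sqrt{\gamma\omega_i'\ell}+\gamma\sqrt{p\ell}+\gamma\ell\big)\le\omega_i'/2+Cp\ell.$$
Flag user $i$ if $\widehat\omega_i>C'p\ell/\alpha$, for a large constant $C'$. Flagged users have $\omega_i\ge p/\alpha$, so there are at most $\alpha m$ of them. The others have $\omega_i\le Cp\ell/\alpha$. For them, (15) is at most $\sigma^2$ if the constant in $\delta$ is small enough. ∎

### Randomised Method for Column Selection

The learner does not know which columns are covered, and it never tests this. It selects columns in two ways. Votes from randomly discovered targets, in the spirit of Yu, Bian, and Tao (2016), cover most of the targets. Random draws from the current candidates cover most of the false candidates. A user is *open* until served or flagged, after which the user's pairs are removed from the candidate set $\mathcal H$.

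**Algorithm 1** Search in a Low-Rank Matrix

```
Input: levels h_i, parameters σ and α
Initialisation: all users are open; P = ⌈Cℓ⌉
for pass = 1 : P do
    probe ⌈Cℓkn/α⌉ independent uniform pairs
    if fewer than k of them are targets of open users, stop
    J ← the items of the first k such targets
    ℋ ← all pairs of open users
    repeat P times, or until ℋ is empty:
        each open user probes ⌈Cℓ⌉ random pairs of its row of ℋ,
            and is served if one of them is acceptable
        J' ← the items of k independent uniform pairs of ℋ
        apply Proposition 5 to the list (J, J') with σ and α/P²
        delete from ℋ the pairs with estimate below h_i + 8σ
end for
```

*Proof of Theorem 1(b).* The separable case was settled above. Algorithm 1 takes $\widetilde O(\Gamma/(m\alpha\sigma^2))$ rounds with high probability, because its uniform probes are spread evenly over the users. It flags at most $\alpha m$ users in total. In the expectations below, we count a set as empty once the algorithm has stopped or one of the high-probability events has failed.

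Consider an inner iteration. After the probing step, with high probability at most $1/8$ of each remaining row of $\mathcal H$ is acceptable. If a pair is not acceptable, its item is covered and its user is unflagged, then $\widehat X_{ij}<h_i+7\sigma$ and the pair is deleted. By Proposition 4, the expected fraction of pairs with uncovered items is at most $1/8$. The expected size of $\mathcal H$ thus falls by a factor of four, and $\mathcal H$ is empty at the end of the pass with high probability.

A target whose item is covered by $J$ and whose user is unflagged has $\widehat X_{ij}\ge h_i+9\sigma$. It can therefore leave $\mathcal H$ only when its user is served or flagged. The first $k$ targets found are independent uniform draws from the targets of open users. By Proposition 4, each pass reduces the expected number of these targets by a factor of eight.

Hence, with high probability, the algorithm reaches its stopping rule within $P$ passes. By Chernoff's bound, with high probability it does not stop while $\alpha m$ or more targets of open users remain. At most $2\alpha m$ users are therefore missed, so Algorithm 1 is a valid search. All its computations take polynomial time. ∎

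## Conclusions

We have determined, up to logarithmic factors, how many noisy ratings are needed to recommend nearly best items when $r\le m\le n$, the noise is Gaussian and all users have the same budget. For separable matrices the answer is the number of parameters divided by $\varepsilon^2$. Low-rank matrices require the additional term $r^{5/3}m^{2/3}n^{1/3}/\varepsilon^2$, up to the cost of estimating every entry. For square matrices with $r\le n^{3/5}$, separability thus saves a factor of about $r^{2/3}$. The sample complexity for $m>n$ remains open, and we do not know whether the regret bound of Corollary 1 is tight.
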